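# Noise-contrastive estimation: An exact limit theorem and a necessary and sufficient condition for consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when noise-contrastive estimation is consistent. For an arbitrary model and any fixed ratio of noise to data, we show that the maximum of the objective function converges almost surely to the value of a deterministic variational problem. In this problem, the classifier may use one function on the data and another on the noise, provided that the model can switch freely between the two on almost every finite set. No compactness, smoothness, integrability or complexity assumption is made. The formula replaces the uniform convergence hypothesis of Gutmann and Hyvärinen by a condition that is necessary as well as sufficient. We also characterize the models for which every noise distribution gives a consistent estimator. The results are applied to models with a free frequency, where we find a sharp threshold, and to a nonparametric class of multilayer filter models.

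## 1 Introduction

Noise-contrastive estimation (NCE) fits an unnormalized model by training it to tell data from artificial noise. Its justification is a consistency theorem. Here, we find the exact range of validity of that theorem, and the limit of the objective outside that range.

**The basic consistency problem.** A sample is drawn from a density $p_d=p_{\theta^\star}$ in a family $\{p_\theta\}$ whose members need not integrate to one. A second sample is drawn from a known noise density $p_n$. The estimator maximizes the log-likelihood $J_T(\theta)$ of a logistic classifier built from $p_\theta/p_n$. Gutmann and Hyvärinen (2010, Theorem 2) state that it converges to $\theta^\star$ under three conditions:

- (a) the noise covers the support of the data;
- (b) $J_T$ converges to its expectation uniformly in $\theta$;
- (c) an information matrix has full rank.

Condition (b) is restrictive. Unless the parameters are constrained, it fails for the ICA model used in that paper (see Section 3.2).

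Later work has given other sufficient conditions. Gutmann and Hyvärinen (2012) allow any fixed ratio of noise to data. Riou-Durand and Chopin (2018) allow ergodic noise and, following Wald (1949), replace (b) by continuity, local integrability and the assumption that the estimator stays in a compact set. There are extensions to conditional models (Ma & Collins, 2018) and mixtures (Matsuda & Hyvärinen, 2019). Finite-sample bounds are known for bounded exponential families (Ryu et al., 2024) and for normalization constants (Micaletto, 2026). One can also turn to general likelihood theory (van de Geer, 1993), where the requirement is a uniform law of large numbers for a bounded transform of the classifiers. None of these results characterizes consistency, and we will see that even the last requirement is not necessary.

Here, we compute the limit of $\sup_{\theta\in A}J_T(\theta)$ for every Borel set $A$ of parameters in every model. The limit can exceed the supremum of the population objective. The excess is accounted for exactly by the pairs of functions that the model *shatters*, a notion that goes back to Vapnik and Chervonenkis (1981) and Talagrand (1987).

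Section 2 states the limit theorem and derives the conditions for consistency, first for a given noise distribution and then for all of them. Section 3 works out examples, and Section 4 concludes. The results of Section 2 are proved in the appendix.

## 2 Noise-contrastive estimation without uniform convergence

### 2.1 Definition of the estimator

The sample space is a Borel set $\mathcal X\subset\mathbb R^n$ with a $\sigma$-finite measure $\mu$, to which "a.e." refers. The data and noise distributions $P_d$ and $P_n$ have densities $p_d$ and $p_n$. We keep condition (a) in the form $0<p_n<\infty$ on $\mathcal X$.

A *model* is a family of functions $p_\theta:\mathcal X\to[0,\infty]$, jointly Borel in $(\theta,u)$. The parameter set $\Theta$ is a Borel subset of a complete separable metric space, and may be infinite-dimensional. Suprema over Borel subsets of $\Theta$ are then universally measurable, and we use measurability in that sense.

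Fix $\nu>0$ and let $M=\lceil\nu T\rceil$. Let $x_1,x_2,\ldots\sim P_d$ and $y_1,y_2,\ldots\sim P_n$ all be independent. For a function $a:\mathcal X\to[0,\infty]$, put
$$
h_a=\frac{a}{a+\nu p_n},
$$
with $h_a=1$ where $a=\infty$. We write $h_\theta$ when $a=p_\theta$ and $h^\star$ when $a=p_d$. The objective function is
$$
J_T(\theta)=\frac1T\sum_{t=1}^T\ln h_\theta(x_t)+\frac{\nu}{M}\sum_{s=1}^M\ln[1-h_\theta(y_s)]. \tag{1}
$$
For $\nu=1$, this is twice the objective of Gutmann and Hyvärinen (2010). For $A\subset\Theta$, let
$$
S_T(A)=\sup_{\theta\in A}J_T(\theta).
$$

The supremum need not be attained, so we work with approximate maximizers. An *NCE sequence* is a sequence of estimators with $J_T(\hat\theta_T)\ge S_T(\Theta)-o(1)$ almost surely. When $p_d=p_{\theta^\star}$, we say that *NCE is consistent* if every NCE sequence converges to $\theta^\star$ in probability.

### 2.2 Connection to overfitting in supervised learning

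A flexible classifier can take high values at the data points and low values at the noise points, even where the two samples are interleaved. It then behaves like two different functions at once. The following definition describes the pairs that can arise.

**Definition.** Let $a\le b$ be Borel functions from $\mathcal X$ to $[0,\infty]$. A set $A\subset\Theta$ *shatters* $(a,b)$ if, for every $k$ and $\mu^k$-almost every $(u_1,\ldots,u_k)$,
$$
\prod_{i=1}^k\{a(u_i),b(u_i)\}\ \subset\ \overline{\{(p_\theta(u_1),\ldots,p_\theta(u_k)):\theta\in A\}},
$$
where the closure is taken in $[0,\infty]^k$.

The definition involves only the model and the null sets of $\mu$. It can equally be checked on $h_a$, $h_b$ and $h_\theta$, since $z\mapsto z/(z+\nu p_n(u))$ is a homeomorphism from $[0,\infty]$ to $[0,1]$. If $p_{\theta_j}\to a$ a.e. with $\theta_j\in A$, then $A$ shatters $(a,a)$.

We score a pair by using its upper function on the data and its lower function on the noise:
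$$
J(a,b)=\mathrm E\ln h_b(x)+\nu\,\mathrm E\ln[1-h_a(y)]\ \in[-\infty,0], \tag{2}
$$
$$
\bar J(A)=\sup\{J(a,b): A\text{ shatters }(a,b)\}, \tag{3}
$$
with $\bar J(\emptyset)=-\infty$.

The usual population objective is the diagonal $J(a,a)$. Put $J^\star=J(p_d,p_d)$, which lies in $[-(1+\nu)\ln2,\,0)$. The difference $J^\star-J(a,a)$ is the integral, with respect to $P_d+\nu P_n$, of the Kullback–Leibler divergence between the Bernoulli laws with means $h^\star$ and $h_a$. Hence
$$
J(a,a)\le J^\star,\quad\text{with equality if and only if }a=p_d\text{ a.e.} \tag{4}
$$
This is the maximization property in Theorem 1 of Gutmann and Hyvärinen (2010).

Two elementary facts help to find the shattered pairs.

**Lemma 1.** *(1) If the union of two Borel sets shatters a pair, then one of the two sets does.*

*(2) Suppose that $A$ is compact and $\theta\mapsto p_\theta(u)\in[0,\infty]$ is continuous on $A$ for each $u$. Then every pair shattered by $A$ satisfies $a=b=p_\theta$ a.e. for some $\theta\in A$.*

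### 2.3 Properties of the estimator

Our first theorem says that shattered pairs account for all the overfitting that survives in the limit. The data density need not belong to the model.

**Theorem 1 (Limit of the objective).** *For every model and every nonempty Borel set $A\subset\Theta$, the supremum in (3) is attained, and*
$$
\lim_{T\to\infty}\ \sup_{\theta\in A}J_T(\theta)=\bar J(A)\qquad\text{almost surely.} \tag{5}
$$
*Moreover, for every $t>\bar J(A)$ there are $C,\kappa>0$ such that $\mathrm P(S_T(A)\ge t)\le Ce^{-\kappa T}$ for all $T$.*

The substance of the theorem is the upper bound. A maximizer could conceivably fit only some of the labels, or trade the fit at some points against the fit at others. The theorem shows that no such strategy beats a single pair of functions that is fixed before the samples are drawn.

We turn to consistency. Let $A_\varepsilon$ be the set of parameters at distance at least $\varepsilon$ from $\theta^\star$. We call the model *continuous at $\theta^\star$* if, for almost every $u$, the map $\theta\mapsto p_\theta(u)$ is continuous at that one point.

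**Theorem 2 (Consistency).** *Let $p_d=p_{\theta^\star}$.*

*(1) NCE is consistent if and only if $\bar J(A_\varepsilon)<\bar J(\Theta)$ for every $\varepsilon>0$. In that case every NCE sequence converges almost surely.*

*(2) If the model is continuous at $\theta^\star$, then NCE is consistent if and only if*
$$
\bar J(A_\varepsilon)<J^\star\quad\text{for every }\varepsilon>0. \tag{6}
$$
*In that case, for each $\varepsilon>0$ there are $\eta,C,\kappa>0$ with $\mathrm P\big(S_T(A_\varepsilon)\ge S_T(\Theta)-\eta\big)\le Ce^{-\kappa T}$.*

*(3) If the model is continuous at $\theta^\star$ and $\bar J(\Theta)>J^\star$, then for some $\varepsilon>0$, every NCE sequence almost surely lies in $A_\varepsilon$ for all large $T$.*

Under condition (b), Theorem 1 forces $\bar J(A)=\sup_{\theta\in A}J(p_\theta,p_\theta)$. The criterion then says that $\theta^\star$ is a well-separated maximum of the population objective, which condition (c) ensures locally. Theorem 2 thus contains the original result, with its global identifiability requirement made explicit.

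Compact models are covered through Lemma 1.

**Corollary 1.** *Suppose that $A$ lies in a compact metric space to which $\theta\mapsto p_\theta(u)\in[0,\infty]$ extends continuously for each $u$. If no member of the extended family equals $p_d$ a.e., then $\bar J(A)<J^\star$.*

In particular, for independent noise, the integrability assumption in the NCE consistency theorem of Riou-Durand and Chopin (2018) can be dropped.

### 2.4 Choice of the noise distribution

Condition (6) involves the noise. We now ask when every noise density gives a consistent estimator.

We say that the model has a *gap* if $\Theta$ shatters a pair $(a,b)$ such that
$$
a<\infty\ \text{ a.e.},\qquad b>0\ \text{ a.e.},\qquad \mu(a<b)>0. \tag{7}
$$
This property does not refer to $p_d$, $p_n$ or $\nu$. Below, convergence in measure is with respect to $P_d$.

**Theorem 3 (Consistency for every noise).** *Suppose that $p_d=p_{\theta^\star}$ is positive a.e. Suppose also that the normalization constant is free, that is, the model is closed under multiplication by positive constants.*

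*(1) If the model has no gap, then for every $p_n$, every $\nu$ and every NCE sequence, almost surely $S_T(\Theta)\to J^\star$ and $p_{\hat\theta_T}\to p_d$ in measure.*

*(2) If the model has a gap, then for every $\nu$ there is a noise density for which $\bar J(\Theta)>J^\star$.*

*(3) Fix $\nu$, and let the model be continuous at $\theta^\star$. Then NCE is consistent for every noise density if and only if the model has no gap and $\theta^\star$ is identifiable, in the sense that $p_{\theta_j}\to p_d$ in measure implies $\theta_j\to\theta^\star$.*

The first two requirements in (7) distinguish the criterion from a uniform law of large numbers. A model may fit arbitrary labels in one region without harm, if doing so drives it to zero or infinity in another region. The logistic loss rejects such fits for every noise density.

For convex models with bounded log-ratios, no choice of noise can compensate for a gap.

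**Proposition 1.** *Let $p_d=p_{\theta^\star}$ be positive. Suppose that the functions $\ln(p_\theta/p_d)$ are real-valued, form a convex set, and have oscillation at most $K<\infty$. If the model has a gap, then $\bar J(\Theta)>J^\star$ for every $p_n$ and $\nu$.*

Without convexity, the choice of noise can decide whether NCE is consistent. The next section gives an example.

## 3 Examples

In this section $\mu$ is Lebesgue measure.

### 3.1 Models with a free frequency

We use Kronecker's theorem. If $u_1,\ldots,u_k$ are linearly independent over the rationals, then $\{(\omega u_i)_{i\le k}:\omega>R\}$ is dense modulo $2\pi$ for every $R$. Almost every tuple has this property.

#### 3.1.1 A sharp threshold

On $[0,1]$, consider
$$
\ln p_\theta(u)=c+\beta\cos(\omega u),\qquad c\in\mathbb R,\quad \omega\ge1,\quad 0\le\beta\le B(\omega),
$$
where $B$ is continuous and nonincreasing with limit $B_\infty$. Assume $\beta^\star>0$, and take uniform noise with $\nu=1$. Then $J^\star=2\,\mathrm{JS}-2\ln2$, where $\mathrm{JS}\in(0,\ln2)$ is the Jensen–Shannon divergence between data and noise. We claim that
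$$
\text{NCE is consistent}\iff B_\infty<-\ln\big(2e^{-\mathrm{JS}}-1\big). \tag{8}
$$

Let $r$ be the logistic function. The set $\{\omega>R\}$ shatters the constant pair $(e^{-B_\infty},e^{B_\infty})$. Also, by concavity of $\ln r$,
$$
J_T(\theta)\le\ln r(\beta+c)+\ln r(\beta-c)\le2\ln r(\beta).
$$
Therefore
$$
2\ln r(B_\infty)\le\bar J(\{\omega>R\})\le2\ln r(B(R)).
$$
On $A_\varepsilon\cap\{\omega\le R\}$, Corollary 1 applies once $c=\pm\infty$ is adjoined, because constants and cosines of distinct positive frequencies are linearly independent. So (6) is equivalent to $2\ln r(B_\infty)<J^\star$, which is (8).

If $B_\infty$ is positive and below the threshold, the model has a gap. NCE is then consistent with uniform noise and, by Theorem 3, inconsistent with some other positive noise density.

#### 3.1.2 Consistency for every noise without a uniform law

On $[0,2]$, with $c\in\mathbb R$ and $\omega\ge1$, let
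$$
\ln p_\theta(u)=\begin{cases}c+\cos(\omega u),&u\le1,\\ c-\omega,&u>1.\end{cases}
$$
This model shatters the pair that equals $(e^{-1},e)$ on $[0,1]$ and $(0,0)$ on $(1,2]$. The largest difference between the averages of $h_\theta$ over two independent data samples therefore stays away from zero. Thus, whatever the noise, even the bounded functions $h_\theta$ obey no uniform law of large numbers.

The model nevertheless has no gap. By Lemma 1, with $c=\pm\infty$ adjoined, a pair satisfying (7) would be shattered by $\{\omega>R\}$ for every $R$. This gives $b(u')\le e^{1-R}a(u)$ for almost all $u\le1<u'$ and all integers $R$, which contradicts (7).

If $p_{\theta_j}\to p_d$ in measure, the first interval bounds $c_j$ and the second then bounds $\omega_j$. Linear independence of the cosines gives $\theta_j\to\theta^\star$. By Theorem 3, NCE is consistent for every noise density.

#### 3.1.3 A gap created by the normalization constant

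Consider the diffraction pattern $p_\theta(u)=e^c\sin^2(\omega u)/u^2$ on $\mathbb R\setminus\{0\}$, with $\omega>0$. The model shatters $(0,t/u^2)$ for every $t>0$, and hence $(0,\infty)$. So $\bar J(\Theta)=0>J^\star$, and NCE is inconsistent for every $p_n$ and $\nu$.

The normalized family $\sin^2(\omega u)/(\pi\omega u^2)$, in contrast, extends continuously by zero to $\omega\in[0,\infty]$. For this family, Corollary 1 gives consistency for every $p_n$ and $\nu$. Treating the normalization constant as a parameter can therefore destroy consistency.

### 3.2 Multilayer filter models

Fix $K$ and consider on $\mathbb R^n$ all functions
$$
p_\theta(u)=\Phi(|w_1\cdot u|,\ldots,|w_K\cdot u|). \tag{9}
$$
The parameters are the filters $w_i\in\mathbb R^n$ and the function $\Phi\ge0$, which is continuous and nonincreasing in each argument. The functions $\Phi$ carry the topology of locally uniform convergence. The energy $-\ln\Phi$ can be a pooling network of any depth and width with nonnegative weights and increasing activations.

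For $K\ge n$, the class contains the ICA model $\exp(c-\sqrt2\sum_i|w_i\cdot u|)$ of Gutmann and Hyvärinen (2010). With Gaussian noise, condition (b) already fails for that submodel. Along the filters $tw_i^\star$ with $t\to\infty$, the ratio $J_T/t$ tends to the sample mean of $-\sqrt2\sum_i|w_i^\star\cdot x|$, while $\mathrm EJ_T/t$ tends to its expectation. Hence $\sup_\theta|J_T-\mathrm EJ_T|=\infty$ almost surely.

**Proposition 2.** *The model (9) has no gap. If it contains $p_d>0$, then $p_{\hat\theta_T}\to p_d$ in measure almost surely, for every noise density and without regularization.*

*Proof.* Suppose that $(a,b)$ is a gap. There are a number $s$ and a bounded set $E$ of positive measure on which $a<s<b$. For small $\eta>0$, the set $E\cap(1+\eta)^{-1}E$ has positive measure. Choose $L=K(n-1)+1$ density points $u_1,\ldots,u_L$ of this set, any $n$ of which are linearly independent.

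Let $\delta>0$. The $\delta$-neighborhoods of $u_j$ and of $(1+\eta)u_j$ meet $E$ in positive measure. By shattering, they contain points $u_j'$ and $u_j''$, respectively, such that one $\theta$ satisfies $p_\theta(u_j')<p_\theta(u_j'')$ for all $j$.

Since $\Phi$ is nonincreasing, for each $j$ some filter $w$ has $|w\cdot u_j''|<|w\cdot u_j'|$. This implies $|w\cdot u_j|<2\delta\|w\|/\eta$. By the pigeonhole principle, one filter satisfies this for $n$ indices $j$. For small $\delta$, that contradicts linear independence. The second statement follows from Theorem 3. ∎

## 4 Conclusion

We have shown that, in the large-sample limit, NCE maximizes its population objective over the pairs of functions shattered by the model. This gives a necessary and sufficient condition for consistency with given noise. For a continuous, identifiable model with a free normalization constant and a positive data density, every noise distribution works exactly when the model has no gap. The results concern a fixed ratio of noise to data, and the constants in the exponential bounds are not explicit.

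The closest earlier work is on uniform laws of large numbers. Vapnik and Chervonenkis (1981; see Vapnik, 1998, on "potential nonfalsifiability") and Talagrand (1987) related the failure of such a law to the shattering of two distinct functions, or of two levels on a set of positive measure. Our definition is taken from this line of work. Aiyer et al. (2026) determined the limiting uniform deviation of a bounded class in the worst case over distributions. Necessary and sufficient conditions for consistency were given by Perlman (1972) for maximum likelihood, in terms of suprema of the likelihood process, and by van de Geer and Wegkamp (1996) for least squares, in terms of entropy.

The step from limits of suprema to consistency is classical, and the compactness device in our proof is that of Young measures (Balder, 2000). What we add is the exact value (5) for given distributions and an unbounded loss, and the criteria (6) and (7) that follow from it.

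## Appendix: Proofs

### A.1 Proof of Lemma 1

(1) Let $A^1\cup A^2$ shatter $(a,b)$. Draw $k$ independent points from $P_n$, and at each point choose the value of $a$ or $b$ by a fair coin. Let $q_i(k)$ be the probability that the resulting vector lies in the closure of the vectors produced by $A^i$.

The closure of a finite union is the union of the closures, so $q_1(k)+q_2(k)\ge1$. Restricting to two blocks of coordinates gives $q_i(k+l)\le q_i(k)q_i(l)$. Each $q_i$ is therefore identically one or tends to zero. At least one is identically one, and the corresponding set shatters $(a,b)$.

(2) Cover $A$ by finitely many small closed sets and apply (1) repeatedly. This gives nested compact sets $A^j$, shrinking to a point $\theta$, each of which shatters $(a,b)$. The case $k=1$ of the definition gives
$$
\inf_{\theta'\in A^j}p_{\theta'}\le a\le b\le\sup_{\theta'\in A^j}p_{\theta'}\quad\text{a.e.}
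$$
Both bounds converge to $p_\theta$. ∎

### A.2 Limits of fitted values

The following deterministic lemma is the main step.

**Lemma 2.** *Let $A\subset\Theta$ be a nonempty Borel set. There is a countable family $\mathcal K$ of bounded Borel functions, each defined on $\mathcal X^{2k}$ for some $k$, with the following property.*

*Let $P_j,Q_j$ be probability measures on $\mathcal X$ such that*
$$
\int\varphi\,d(P_j^k\otimes Q_j^k)\to\int\varphi\,d(P_d^k\otimes P_n^k)\quad\text{for all }\varphi\in\mathcal K. \tag{10}
$$
*Let $\theta_j\in A$ be arbitrary, and let $\pi_j,\rho_j$ be the images of $P_j,Q_j$ under $u\mapsto(u,h_{\theta_j}(u))$. Then, along a subsequence, $\pi_j\to\pi$ and $\rho_j\to\rho$ weakly on $\mathbb R^n\times[0,1]$. The limits have first marginals $P_d$ and $P_n$, and $A$ shatters a pair $(a,b)$ such that*
$$
h_a(u)\le v\le h_b(u)\quad\text{for }(\pi+\rho)\text{-almost every }(u,v). \tag{11}
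$$

*Proof.* For $\mathbf u\in\mathcal X^k$ and $\mathbf v\in[0,1]^k$, define
$$
\delta_k(\mathbf u,\mathbf v)=\inf_{\theta\in A}\max_{i\le k}|h_\theta(u_i)-v_i|.
$$
This function is universally measurable in $\mathbf u$ and 1-Lipschitz in $\mathbf v$ for the maximum norm.

Fix $k,l\ge1$. Apply Lusin's theorem to $\delta_{2k}(\cdot,\mathbf v)$ for each rational $\mathbf v$, with exceptional measures summing to at most $1/l$. We obtain a compact set $F_{k,l}\subset\mathcal X^{2k}$ with
$$
(P_d^k\otimes P_n^k)(F_{k,l})\ge1-1/l
$$
on which all these functions are continuous. By the Lipschitz property, $\delta_{2k}$ is jointly continuous on $F_{k,l}\times[0,1]^{2k}$. Hence
$$
Z_{k,l}=\{(\mathbf u,\mathbf v):\mathbf u\in F_{k,l},\ \delta_{2k}(\mathbf u,\mathbf v)=0\}
$$
is compact.

Let $\mathcal K$ consist of the indicators of the sets $F_{k,l}$ and the functions $(x,y)\mapsto f(x)$ and $(x,y)\mapsto f(y)$. Here $f$ runs through a countable family of bounded continuous functions that determines weak convergence on $\mathbb R^n$.

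Under (10), $P_j\to P_d$ and $Q_j\to P_n$ weakly. So $(\pi_j)$ and $(\rho_j)$ are tight, and along a subsequence they have limits $\pi$ and $\rho$ with the stated marginals.

The same $\theta_j$ supplies the values in all $2k$ coordinates, so
$$
(\pi_j^k\otimes\rho_j^k)(Z_{k,l})=(P_j^k\otimes Q_j^k)(F_{k,l}).
$$
The product measures converge weakly and $Z_{k,l}$ is closed. The portmanteau theorem and (10) give $(\pi^k\otimes\rho^k)(Z_{k,l})\ge1-1/l$. Letting $l\to\infty$, we find that $\delta_{2k}=0$ almost everywhere for $\pi^k\otimes\rho^k$.

Vanishing of $\delta$ is preserved when coordinates are deleted or permuted. Thus $\delta_k=0$ almost everywhere for each $k$-fold product whose factors are $\pi$ or $\rho$. The same then holds for $\sigma^k$, where $\sigma=(\pi+\rho)/2$.

Disintegrate $\sigma(du,dv)=\lambda(du)\,\sigma_u(dv)$. The measure $\lambda=(P_d+P_n)/2$ is equivalent to $\mu$. By Fubini's theorem, for $\mu^k$-almost every $\mathbf u$, the function $\delta_k(\mathbf u,\cdot)$ vanishes almost everywhere for $\sigma_{u_1}\otimes\cdots\otimes\sigma_{u_k}$. Being continuous, it vanishes on the support of this measure, which is $\prod_i\operatorname{supp}\sigma_{u_i}$.

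Define $a$ and $b$ by
$$
h_a(u)=\min\operatorname{supp}\sigma_u,\qquad h_b(u)=\max\operatorname{supp}\sigma_u.
$$
These functions are Borel, since $\{h_a<t\}=\{u:\sigma_u([0,t))>0\}$, and similarly for $h_b$. By the preceding paragraph $A$ shatters $(a,b)$, and (11) holds by construction. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*A deterministic upper bound.* The functions $\ln v$ and $\ln(1-v)$ are upper semicontinuous and bounded above on $[0,1]$. In the setting of Lemma 2, we therefore have along the subsequence
$$
\begin{aligned}
\limsup_j\Big[\int\ln h_{\theta_j}\,dP_j+\nu\int\ln(1-h_{\theta_j})\,dQ_j\Big]
&\le\int\ln v\,d\pi+\nu\int\ln(1-v)\,d\rho\\
&\le J(a,b)\le\bar J(A).
\end{aligned} \tag{12}
$$
The second inequality uses (11) and the marginals of $\pi$ and $\rho$.

*Upper bound in (5).* Let $P_T,Q_T$ be the empirical measures of the data and the noise. For $\varphi\in\mathcal K$, the mean of $\int\varphi\,d(P_T^k\otimes Q_T^k)$ differs from the limit in (10) by $O(1/T)$, because tuples with a repeated index form a fraction $O(1/T)$ of all tuples. Changing one observation changes the integral by $O(1/T)$. By the bounded differences inequality, any fixed deviation from the limit has exponentially small probability. The Borel–Cantelli lemma shows that (10) holds almost surely.

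On this event, choose $\theta_T\in A$ with $J_T(\theta_T)\ge S_T(A)-1/T$. Apply (12) to a subsequence along which $S_T(A)$ tends to its upper limit. We obtain a shattered pair with
$$
\limsup_TS_T(A)\le J(a,b)\le\bar J(A). \tag{13}
$$

*Lower bound in (5).* Let $A$ shatter $(a,b)$. The joint law of the samples is absolutely continuous with respect to $\mu^{T+M}$. Almost surely, then, members of $A$ approximate $b$ at all data points and $a$ at all noise points simultaneously. Hence
$$
S_T(A)\ge\int\ln h_b\,dP_T+\nu\int\ln(1-h_a)\,dQ_T.
$$
The right side tends to $J(a,b)$ by the strong law for nonpositive variables. Using countably many pairs whose values approach $\bar J(A)$, we get $\liminf_TS_T(A)\ge\bar J(A)$ almost surely. This proves (5), and it shows that the pair in (13) attains the supremum.

*Exponential bound.* Enumerate $\mathcal K$ and fix $t>\bar J(A)$. We claim that, for some $j$, we have $S_T(A)<t$ for all samples whose first $j$ integrals in (10) are within $1/j$ of their limits. Otherwise, choosing a counterexample for each $j$ gives a sequence that satisfies (10) and contradicts (12). A union bound over these $j$ functions completes the proof of Theorem 1.

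For Corollary 1, take a pair attaining $\bar J(A)$. It is also shattered by the compact extended family. By Lemma 1 it has the form $(p_\theta,p_\theta)$, and (4) applies. ∎

### A.4 Proof of Theorem 2

Note that $\bar J(\Theta)\ge J^\star$ is finite.

(1) If $\bar J(A_\varepsilon)<\bar J(\Theta)$, Theorem 1 shows that every NCE sequence almost surely avoids $A_\varepsilon$ for large $T$.

If equality holds for some $\varepsilon$, choose a measurable $1/T$-maximizer of $J_T$ over $A_\varepsilon$. This is possible because a Borel function on a product of Borel spaces has universally measurable approximate maximizers in one variable (Bertsekas & Shreve, 1978, Proposition 7.50). By Theorem 1 the result is an NCE sequence, and it does not converge to $\theta^\star$.

(2) Let $U_\varepsilon=\Theta\setminus A_\varepsilon$. Every pair shattered by $U_\varepsilon$ lies a.e. between $\inf_{U_\varepsilon}p_\theta$ and $\sup_{U_\varepsilon}p_\theta$. Continuity at $\theta^\star$ and monotone convergence give
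$$
J^\star\le\bar J(U_\varepsilon)\le J\Big(\inf_{U_\varepsilon}p_\theta,\ \sup_{U_\varepsilon}p_\theta\Big)\longrightarrow J^\star\qquad(\varepsilon\to0). \tag{14}
$$
By Lemma 1, $\bar J(\Theta)=\max\{\bar J(A_\varepsilon),\bar J(U_\varepsilon)\}$. The condition in (1) therefore implies $\bar J(\Theta)=\bar J(U_\varepsilon)$ for all $\varepsilon$. By (14), $\bar J(\Theta)=J^\star$, and (6) follows. Conversely, (6) implies the condition in (1).

For the probability bound, choose $\eta>0$ with $\bar J(A_\varepsilon)<J^\star-2\eta$. The event in question implies
$$
S_T(A_\varepsilon)\ge J^\star-2\eta\qquad\text{or}\qquad J_T(\theta^\star)\le J^\star-\eta.
$$
The first event is exponentially unlikely by Theorem 1. So is the second, by Chernoff's bound, since
$$
\mathrm E\,\frac1{h^\star(x)}\le1+\nu,\qquad \mathrm E\,\frac1{1-h^\star(y)}=1+\frac1\nu.
$$

(3) By (14), $\bar J(U_\varepsilon)<\bar J(\Theta)$ for some $\varepsilon$. Apply Theorem 1 to $U_\varepsilon$ and $\Theta$. ∎

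### A.5 Proof of Theorem 3

(1) Here $P_d$, $P_n$ and $\mu$ are equivalent. So $J(a,b)>-\infty$ implies $a<\infty$ and $b>0$ a.e. Since there is no gap, every shattered pair of finite value has $a=b$ a.e. By (4), $\bar J(\Theta)=J^\star$, and only $(p_d,p_d)$ attains this value.

Put $\Delta(\theta)=\int|h_\theta-h^\star|\,dP_n$. Then $\Delta(\theta_j)\to0$ is equivalent to $p_{\theta_j}\to p_d$ in measure. Fix $\varepsilon>0$ and let $A=\{\theta:\Delta(\theta)\ge\varepsilon\}$, a Borel set. By Theorem 1, it suffices to show that $\bar J(A)<J^\star$. As the supremum is attained, it is enough to show that $A$ does not shatter $(p_d,p_d)$.

Suppose that it does. Identifying $u$ with $(u,h^\star(u))\in\mathbb R^{n+1}$, we may assume that $h^\star$ is the restriction of a bounded continuous function on the ambient space. By Fubini's theorem, we can fix a data sequence with two properties:

- condition (10) holds for almost every noise sequence;
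- for every $T$, some $\theta_T\in A$ satisfies $\max_{t\le T}|h_{\theta_T}(x_t)-h^\star(x_t)|\le1/T$.

The $\theta_T$ do not depend on the noise. By Hoeffding's inequality and the Borel–Cantelli lemma, we can then fix a noise sequence for which (10) holds and
$$
\int|h_{\theta_T}-h^\star|\,dQ_T-\Delta(\theta_T)\to0.
$$

Apply Lemma 2. The limits satisfy
$$
\int|v-h^\star(u)|\,d\pi=0,\qquad\int|v-h^\star(u)|\,d\rho\ge\varepsilon.
$$
The first relation and (11) give $a\le p_d\le b$ a.e., so $a<\infty$ and $b>0$ a.e. Since there is no gap, $a=b=p_d$ a.e. Now (11) contradicts the second relation.

(2) Let $(a,b)$ satisfy (7). For some rational $t>0$, the set $E=\{ta<p_d<tb\}$ has positive measure. The model also shatters $(ta,tb)$, so we may take $t=1$.

Off $E$, let $w=\min\{p_d,\,b,\,p_d^2/a\}$, which is integrable and positive a.e. For small $\eta>0$, define the noise density, up to a null set, by
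$$
\nu p_n=\begin{cases}\kappa_\eta\,p_d&\text{on }E,\\ \eta\,w&\text{off }E,\end{cases}
\qquad
\kappa_\eta=\frac{\nu-\eta\int_{E^c}w\,d\mu}{P_d(E)}.
$$

Using $\ln(1+z)\le z$ and $\ln(1+z)\le\sqrt z$, the contribution of $E^c$ to $J(a,b)$ is
$$
-\int_{E^c}p_d\ln\Big(1+\frac{\eta w}{b}\Big)d\mu-\int_{E^c}\eta w\ln\Big(1+\frac{a}{\eta w}\Big)d\mu\ \ge\ -\eta-\sqrt\eta.
$$
The contribution of $E^c$ to $J^\star$ is nonpositive. Therefore
$$
J(a,b)-J^\star\ \ge\ \int_E\Big[\ln\frac{1+\kappa_\eta}{1+\kappa_\eta p_d/b}+\kappa_\eta\ln\frac{1+\kappa_\eta}{a/p_d+\kappa_\eta}\Big]dP_d-\eta-\sqrt\eta.
$$
The integrand is positive on $E$. As $\eta\to0$, we have $\kappa_\eta\to\nu/P_d(E)$, and the integrand has a positive limit. By Fatou's lemma, $J(a,b)>J^\star$ for small $\eta$.

(3) Sufficiency follows from (1). A gap gives inconsistency for some noise, by (2) and Theorem 2(3). If identifiability fails, some $A_\varepsilon$ contains a sequence with $p_{\theta_j}\to p_d$ a.e. Then $A_\varepsilon$ shatters $(p_d,p_d)$, and (6) fails. ∎

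### A.6 Proof of Proposition 1

Let $(a,b)$ satisfy (7). Shattering with $k=2$ gives
$$
\frac{b(u)}{p_d(u)}\le e^K\frac{a(u')}{p_d(u')}\quad\text{for almost all }(u,u').
$$
Together with (7), this shows that $\ln(a/p_d)$ and $\ln(b/p_d)$ are essentially bounded.

By convexity, the model shatters $(a_s,b_s)=(a^sp_d^{1-s},\,b^sp_d^{1-s})$ for $0\le s\le1$. Differentiate under the integral and use $\nu p_nh^\star=p_d(1-h^\star)$. This gives
$$
\frac{d}{ds}J(a_s,b_s)\Big|_{s=0}=\int(1-h^\star)\ln\frac ba\,dP_d>0.
$$
Since $J(a_0,b_0)=J^\star$, it follows that $\bar J(\Theta)>J^\star$. ∎
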